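# One Negation Can Save Exponential Size in Outlier-Free Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logic-based outlier detection, an outlier is a set of observations that keeps a logic program from deriving some other observation. Angiulli, Greco and Palopoli showed that programs without negation have no outliers. This paper studies the converse question, for propositional, disjunction-free programs under the stable model semantics: if negation produces no outlier, can it be removed?

For stratified programs all of whose atoms are observed, it can be removed with no increase in size. If unobserved atoms are allowed, the cost can be exponential. There are outlier-free acyclic programs of polynomial size, over $n$ observations, that contain a *single* negative literal and whose equivalent positive programs all have size $2^{n^{\Omega(1)}}$. More generally, for fixed $\varepsilon>0$ and every $t$ with $1\le t\le(1-\varepsilon)\log_2 n$, passing from $t$ negated atoms to $t-1$ can require size $2^{n^{\Omega(1)}}$, even if the new program may be unstratified and is read under brave or cautious semantics.

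The bounds are unconditional and hold for Boolean circuits as well. In particular, a monotone function can have polynomial-size circuits with one NOT gate and yet require monotone circuits of size $2^{n^{\Omega(1)}}$.

## 1 Introduction

### 1.1 Statement of the Problem

Outlier detection asks which observations are at odds with what is known about a domain. Angiulli, Greco and Palopoli [8] made this precise for knowledge written as a logic program. A set of observations is an *outlier* when it keeps the program from deriving some other observation, which belongs to its *witness*. The first theorem of [8] states that positive programs have no outliers. The second states that, with stratified negation, deciding whether an outlier exists is NP-complete.

Outliers are therefore caused by negation. It is less clear what negation accomplishes when it causes none. Consider a short story. *Marta applies for a loan. She has a salary statement, a letter from a guarantor and an auditor's report, and she wonders whether she would do better to leave the report at home. The clerk explains that the bank has a quick procedure for unaudited files and another procedure for audited ones, arranged so that showing a document never hurts. Marta asks why, in that case, the rule book needs the word "unaudited" at all.*

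*Example 1.* Let the observations be $\mathtt{Salary}$, $\mathtt{Letter}$, $\mathtt{Report}$ and $\mathtt{Approved}$. Three positive rules derive $\mathtt{Quick}$ from any two of the three documents, and the remaining rules are:

$$\begin{array}{l}
\mathtt{Audited}\leftarrow\mathtt{Report}.\\
\mathtt{Approved}\leftarrow\mathtt{Quick},\ \mathtt{not\ Audited}.\\
\mathtt{Approved}\leftarrow\mathtt{Salary},\ \mathtt{Report}.
\end{array}$$

A file is approved exactly when it contains the salary statement and one more document. Withholding a document never helps, so there is no outlier. The negative literal cannot simply be erased, since $\{\mathtt{Letter},\mathtt{Report}\}$ would then be approved. Still, two positive rules express the same policy. $\triangleleft$

This paper addresses Marta's question. A positive rewriting would show at a glance that no outlier can arise, and one may hope that a program with very little negation always has a short one. It will be shown that this fails already for one negative literal.

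### 1.2 Examples of Negation with and without Outliers

The absence of outliers in Example 1 depends on how the two procedures fit together.

*Example 2.* Add an observation $\mathtt{Deposit}$ and put it in the body of the last rule. The file $\{\mathtt{Salary},\mathtt{Letter},\mathtt{Report}\}$ is now rejected, although it is approved once the report is removed. Hence $\{\mathtt{Report}\}$ is an outlier with witness $\{\mathtt{Approved},\mathtt{Deposit}\}$. $\triangleleft$

In an outlier-free program of this shape, the second procedure must take over every conclusion of the first when the first is switched off. The main construction arranges this for two procedures that reach their conclusions in entirely different ways.

*Example 3.* The observations describe a graph, together with sets of points in many finite affine planes. Each plane is owned by a vertex. The abscissas of the points are read as fingerprints of a candidate $k$-clique. Two points with different abscissas in one plane determine a slope, which is read as a color for the owner. The top rules are

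$$\mathit{goal}\leftarrow \mathit{found},\ \mathtt{not}\ \mathit{full}.\qquad\qquad \mathit{goal}\leftarrow \mathit{clash}.$$

All other rules are positive. The atom $\mathit{full}$ says that every vertex has a color, $\mathit{clash}$ reports a violation of proper $(k-1)$-coloring, and $\mathit{found}$ is the result of a quick search for a $k$-clique.

While some vertex has no color, its planes show few abscissas. There are then few candidate cliques, and the search is reliable. Once every vertex has a color, the search may report cliques that do not exist, and it is switched off. But a real clique found earlier now forces a clash. Thus $\mathit{goal}$ is never lost when observations are added. $\triangleleft$

### 1.3 Comparison with Other Results on Negation

For programs with one observed conclusion, the absence of outliers amounts to monotonicity of a Boolean function (Theorem 1). The closest earlier results thus come from circuit complexity. Logarithms are to base 2.

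**Negations and Non-monotonicity.** Markov [20] proved that, if size is disregarded, a Boolean function needs exactly $\lceil\log(D+1)\rceil$ negations. Here $D$ is the largest number of times it falls from 1 to 0 along an increasing chain of inputs. Each fall corresponds to an outlier, so the functions studied here have $D=0$. Fischer [12] proved that $\lceil\log(n+1)\rceil$ negations always suffice, with a polynomial increase in size.

**Monotone and General Circuits.** Razborov [23] showed that negation can save superpolynomial size for a monotone function, and Tardos [28] made the gap exponential. Recent work obtains exponential gaps for simpler functions [9, 10]. These results put no limit on the number of negations. With Fischer's theorem they give an exponential saving from $O(\log n)$ negations and, after padding, a superpolynomial saving from $O(\log\log n)$ negations. For arithmetic circuits, Valiant [29] showed that one subtraction can save exponential size. There, however, all subtractions can be merged into one, which is not so for Boolean negations.

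**Circuits with Few Negations.** Jukna [17] found a multi-output monotone function in P whose polynomial-size circuits need $\log n-O(\log\log n)$ negations. Kardeş [18] recently obtained the same bound for a single output. Other lower bounds appear in [4, 5, 27]. These results show that many negations may be necessary. The issue here is whether one more negation, and in particular the first one, can make the difference between polynomial and exponential size for a monotone function. No separation of this kind seems to have been known.

### 1.4 Contribution and Plan of the Paper

All programs are propositional and disjunction-free. The contributions, summarized in Figure 1, are the following.

- ▷ The converse of the first theorem of [8] is proved for stratified programs all of whose atoms are observed. Such a program is outlier-free exactly when it is equivalent to a positive program, which can be chosen no larger.
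- ▷ An explicit outlier-free program with unobserved atoms and one negative literal is constructed, for which every equivalent positive program has exponential size. This is the main new step.
- ▷ The separation is extended to every pair of consecutive negation counts, up to $\log n-O(\log\log n)$. The gap is superpolynomial throughout this range and exponential up to $(1-\varepsilon)\log n$. It holds against unstratified programs, under both brave and cautious semantics, and against circuits.

| Outlier-free program | Rewritten into | Worst-case size |
|---|---|---|
| Stratified, all atoms observed | Positive program | No increase |
| Polynomial size, one negative literal | Positive program | $2^{n^{\Omega(1)}}$ |
| Polynomial size, $t\le(1-\varepsilon)\log n$ negative literals | Fewer than $t$ negated atoms | $2^{n^{\Omega(1)}}$ |
| Polynomial size, $t\le\log n-c\log\log n$ negative literals | Fewer than $t$ negated atoms | $n^{\omega(1)}$ |

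**Fig. 1.** The cost of removing negation. Here $t\ge1$, $\varepsilon>0$ is fixed, and $c$ is an absolute constant.

Section 2 fixes notation and states the tools used. Section 3 defines outlier-free programs and treats the fully observed case. Section 4 constructs the program with one negative literal, and Section 5 proves the lower bound for it. Section 6 deals with several negations. Related work is discussed in Section 7, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Logic Programs

A *program* $Q$ is a finite set of rules $a\leftarrow b_1,\dots,b_i,\mathtt{not}\ c_1,\dots,\mathtt{not}\ c_j$ over propositional atoms. Its *size* $|Q|$ is the number of occurrences of atoms in it. An atom is *negated* if it occurs under $\mathtt{not}$, and $Q$ is *positive* if no atom is negated.

A program is *stratified* if its atoms can be ranked so that each head has rank at least that of its positive body atoms and greater than that of its negated ones. It is *acyclic* if all these inequalities can be made strict. Sets of atoms are identified with sets of facts, and $[k]$ denotes $\{1,\dots,k\}$.

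A set of atoms is a *model* of $Q$ if it satisfies every rule read as a classical implication. The *reduct* $Q^I$ is obtained by deleting the rules that negate an atom of $I$ and erasing the remaining negative literals. A set $M$ is a *stable model* if it is the least model of $Q^M$ [14]. Stable models are models, and a stratified program has exactly one stable model. An atom is entailed *bravely* if it lies in some stable model, and *cautiously* if it lies in all of them.

### 2.2 Circuits and Combinatorial Tools

Circuits have binary AND and OR gates, NOT gates, and free constants. Their size is the number of gates. A circuit is *monotone* if it has no NOT gate. Inputs are identified with subsets $S$ of a set $X$ of atoms. A circuit with $s$ gates, $t$ of which are NOT gates, translates gate by gate into an acyclic program of size $O(s+1)$ with $t$ negative literals. In the other direction, the following standard observation is needed.

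**Lemma 1.** *Let $Z$ be the set of negated atoms of a program $Q$. For $I\subseteq Z$ and $S\subseteq X$, let $M_I(S)$ be the least model of $Q^I\cup S$. Then,*

1. *the stable models of $Q\cup S$ are the sets $M_I(S)$ such that $M_I(S)\cap Z=I$, and*
2. *for each $I$ and each set $J$ of at most $|Q|+1$ atoms, the conditions $J\subseteq M_I(S)$ and $J\cap M_I(S)\ne\emptyset$ are computed by monotone circuits of size at most $2|Q|^2$.*

*Proof.* Point 1 holds because $Q^M$ depends only on $M\cap Z$. For Point 2, the least model is reached from $S$ in at most $|Q|$ rounds of rule applications. Each round costs at most $|Q|$ gates, and so does the final test. □

Three published results will be used.

**Fischer's inverter [12].** The negations of $r$ input bits are computed by a circuit with $\lceil\log(r+1)\rceil$ NOT gates, which can be constructed in time polynomial in $r$.

**Sunflower lemma [11].** Among more than $i!\,(p-1)^i$ distinct sets of size $i$, there are $p$ sets whose pairwise intersections all equal the same set, called the *core*.

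**Janson's inequality [16, Theorem 2.14].** Let $\mathcal H$ be a family of non-empty subsets of a finite set, and select each element independently with probability $\pi$. Put $\mu=\sum_{H\in\mathcal H}\pi^{|H|}$ and $\Delta=\sum\pi^{|H\cup H'|}$, where the second sum ranges over ordered pairs of intersecting members, including the pairs with $H=H'$. The probability that no member is entirely selected is at most $\exp(-\mu^2/(2\Delta))$.

## 3 Defining Outlier-Free Programs

### 3.1 Formal Framework

A *rule-observation pair* $\mathcal P=\langle P^{\rm rls},P^{\rm obs}\rangle$ consists of a program and a finite set of observed atoms. Outliers will be needed only for stratified $P^{\rm rls}$. For $S\subseteq P^{\rm obs}$, let $F(S)$ be the stable model of $P^{\rm rls}\cup S$. With facts being removed from the observation component only, the definition of [8] reads as follows.

**Definition 1 (Outlier).** A set $\mathcal O\subseteq P^{\rm obs}$ is an *outlier* if there is a non-empty *witness* $\mathcal W\subseteq P^{\rm obs}\setminus\mathcal O$ such that:

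1. $F(P^{\rm obs}\setminus\mathcal W)\cap\mathcal W=\emptyset$, and
2. $F(P^{\rm obs}\setminus(\mathcal W\cup\mathcal O))\cap\mathcal W\neq\emptyset$.

The pair is *outlier-free* if it has no outlier. □

The lower bounds concern pairs with just one observed conclusion.

**Definition 2 (Query pair).** A *query pair* over $X$ is a pair $\langle P^{\rm rls},X\cup\{\mathit{goal}\}\rangle$, with $\mathit{goal}\notin X$, such that $P^{\rm rls}$ is stratified, no atom of $X$ occurs in a head, and $\mathit{goal}$ occurs in no body. Its *function* $f:2^X\to\{0,1\}$ is given by $f(S)=1$ iff $\mathit{goal}\in F(S)$.

A program $Q$ *defines* $f$ under brave (resp. cautious) semantics if, for all $S\subseteq X$, the program $Q\cup S$ bravely (resp. cautiously) entails $\mathit{goal}$ iff $f(S)=1$. □

A program that defines $f$ may use any auxiliary atoms and may have several stable models or none. It has to agree with the original program only on $\mathit{goal}$. Lower bounds for this weak form of equivalence apply to all stronger forms.

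### 3.2 Basic Results

**Theorem 1.** *A query pair is outlier-free if and only if its function is monotone.*

*Proof.* ($\Rightarrow$) Suppose that $T\subseteq S\subseteq X$, $f(T)=1$ and $f(S)=0$. Then $S\setminus T$ is an outlier with witness $(X\setminus S)\cup\{\mathit{goal}\}$.

($\Leftarrow$) Let $\mathcal O$ be an outlier with witness $\mathcal W$. By condition (2), some atom of $\mathcal W$ is derived after being removed, and this atom can only be $\mathit{goal}$. For $S=X\setminus\mathcal W$, the two conditions give $f(S)=0$ and $f(S\setminus\mathcal O)=1$. □

If every atom is observed, negation without outliers is of no use.

**Theorem 2.** *Let $P^{\rm rls}$ be stratified, with all its atoms in $P^{\rm obs}$. Then, the pair is outlier-free if and only if there is a positive program $P^+$ such that $F(S)$ is the least model of $P^+\cup S$ for all $S\subseteq P^{\rm obs}$. In that case, $P^+$ can be chosen with $|P^+|\le|P^{\rm rls}|$.*

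*Proof.* ($\Leftarrow$) The operator $F$ is monotone, so conditions (1) and (2) are incompatible.

($\Rightarrow$) Let $M\subseteq P^{\rm obs}$ be a model of $P^{\rm rls}$. It is a stable model of $P^{\rm rls}\cup M$, so $F(M)=M$. If $S\subseteq M$ and $F(S)\not\subseteq M$, then $M\setminus S$ is an outlier with witness $P^{\rm obs}\setminus M$. Hence $F(S)$ is the least model of $P^{\rm rls}$ containing $S$.

Consider a rule with head $a$, positive body $B$ and negated atoms $C$. The model $F(B)$ contains some atom $e\in\{a\}\cup C$. Replace the rule by $e\leftarrow B$. Every model of $P^{\rm rls}$ containing $B$ contains $F(B)$, so the new rule holds in all models of $P^{\rm rls}$. Conversely, the new rule classically implies the old one. Making this replacement for every rule gives a positive program with the same models. □

## 4 A Program with One Negative Literal

Unobserved atoms are allowed from now on. In this section, the program outlined in Example 3 is defined and shown to be outlier-free.

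### 4.1 The Construction

Fix an integer $d\ge4$ and put
$$k=4d^2+1,\qquad m=k^{250}.$$
Let $q$ be the least prime with $q\ge km^4$, so that $q\le 2km^4$. Let $\mathbb F$ be the field of integers modulo $q$, and regard $[m]$ and $[k-1]$ as subsets of $\mathbb F$.

The set of *vertices* is $V=[k]\times[m]$, and vertex $(i,b)$ lies in *part* $i$. For a sequence $a\in[m]^i$ with $0\le i\le k$, let $a|_j$ be its prefix of length $j$, and put
$$K(a)=\{(1,a_1),\dots,(i,a_i)\},\qquad \varphi_z(a)=\sum_{j=1}^{i}a_jz^j\quad(z\in\mathbb F).$$
The value $\varphi_z(a)$ is the *fingerprint* of $a$ at $z$. Two distinct sequences of the same length have equal fingerprints for at most $k$ values of $z$.

A *slot* is a triple $\sigma=(i,z,u)\in[k]\times\mathbb F\times V$, and $u$ is its *owner*. Each slot has $m$ *planes* $(\sigma,\rho)$, with $\rho\in[m]$, each of which is a copy of $\mathbb F^2$. The set $X_d$ consists of:

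- an atom $\mathit{edge}(u,v)$ for each unordered pair of vertices in different parts;
- an atom $\mathit{point}(\sigma,\rho,g,h)$ for each plane $(\sigma,\rho)$ and each $(g,h)\in\mathbb F^2$. Its *abscissa* is $g$.

For later use, note that
$$|V|+|X_d|+1\le 2k^2m^2q^3\le16k^5m^{14}\le m^{15}.\tag{1}$$

The program $P_d$ is shown in Figure 2. Each line stands for all its instances, with arithmetic expressions evaluated in advance, so the program is propositional. Let $\mathcal P_d=\langle P_d,X_d\cup\{\mathit{goal}\}\rangle$, and let $f_d$ be its function.

$$\begin{array}{rl}
r_1:&\mathit{color}(u,\tfrac{h-h'}{g-g'})\leftarrow \mathit{point}(\sigma,\rho,g,h),\ \mathit{point}(\sigma,\rho,g',h').\quad(u\text{ owns }\sigma,\ g\ne g')\\
r_2:&\mathit{colored}(u)\leftarrow \mathit{color}(u,\lambda).\\
r_3:&\mathit{full}\leftarrow\bigwedge_{u\in V}\mathit{colored}(u).\\
r_4:&\mathit{clash}\leftarrow \mathit{color}(u,\lambda).\quad(\lambda\notin[k-1])\\
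r_5:&\mathit{clash}\leftarrow \mathit{edge}(u,v),\ \mathit{color}(u,\lambda),\ \mathit{color}(v,\lambda).\\[6pt]
r_6:&\mathit{seen}(\sigma,g)\leftarrow \mathit{point}(\sigma,\rho,g,h).\\
r_7:&\mathit{list}(i,z,g)\leftarrow\bigwedge_{u\in V}\mathit{seen}((i,z,u),g).\\[6pt]
r_8:&\mathit{adj}_x(0,0,u).\qquad \mathit{val}_x(0,0,z,0).\\
r_9:&\mathit{ok}_x(i,\alpha,b,z)\leftarrow \mathit{val}_x(i-1,\alpha,z,\beta),\ \mathit{list}(i,z,\beta+bz^i).\\
r_{10}:&\mathit{step}_x(i,\alpha,b)\leftarrow \mathit{adj}_x(i-1,\alpha,(i,b)),\ \bigwedge_{z\in\mathbb F}\mathit{ok}_x(i,\alpha,b,z).\\
r_{11}:&\mathit{val}_x(i,\alpha+bx^i,z,\beta+bz^i)\leftarrow \mathit{step}_x(i,\alpha,b),\ \mathit{val}_x(i-1,\alpha,z,\beta).\\
r_{12}:&\mathit{adj}_x(i,\alpha+bx^i,u)\leftarrow \mathit{step}_x(i,\alpha,b),\ \mathit{adj}_x(i-1,\alpha,u),\ \mathit{edge}((i,b),u).\\
r_{13}:&\mathit{done}_x\leftarrow \mathit{step}_x(k,\alpha,b).\\
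r_{14}:&\mathit{found}\leftarrow\bigwedge_{x\in\mathbb F}\mathit{done}_x.\\[6pt]
r_{15}:&\mathit{goal}\leftarrow \mathit{clash}.\\
r_{16}:&\mathit{goal}\leftarrow \mathit{found},\ \mathtt{not}\ \mathit{full}.
\end{array}$$

**Fig. 2.** The program $P_d$. Here $i\in[k]$; $b,\rho\in[m]$; $u,v\in V$; $\sigma$ is a slot; and all other indices range over $\mathbb F$. In $r_{12}$, the vertex $u$ lies in a part greater than $i$.

Rules $r_8$–$r_{14}$ try to build a clique one vertex at a time. There are too many sequences to give each its own atom. For each $x$, the program therefore runs a search in which a sequence $a$ is known only by its *name* $\varphi_x(a)$. The atoms $\mathit{val}_x$ record its fingerprints, and the atoms $\mathit{adj}_x$ record the common neighbors of $K(a)$. Sequences with the same name may be confused, which is why $r_{14}$ requires all the searches to succeed.

### 4.2 Absence of Outliers

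Fix $S\subseteq X_d$, and let $M$ be the stable model of $P_d\cup S$. The edge atoms of $S$ form a graph on $V$. Put
$$L(i,z)=\{g\mid \mathit{list}(i,z,g)\in M\}.$$
A sequence $a\in[m]^i$ is *admissible* if $K(a)$ is a clique and $\varphi_z(a|_j)\in L(j,z)$ for all $j\in[i]$ and $z\in\mathbb F$. Let $\mathcal A_i$ be the set of admissible sequences of length $i$. Prefixes of admissible sequences are admissible, and $\mathcal A_0$ contains just the empty sequence.

**Lemma 2.** *With the above notation,*

1. *if $\mathcal A_k\ne\emptyset$, then $\mathit{found}\in M$, and*
2. *if $\mathit{found}\in M$ and $\mathit{full}\notin M$, then $\mathcal A_k\neq\emptyset$.*

*Proof.* 1. Let $a\in\mathcal A_k$ and $x\in\mathbb F$. By induction on $i$, rules $r_8$–$r_{12}$ derive:

- $\mathit{step}_x(i,\varphi_x(a|_{i-1}),a_i)$, if $i\ge1$;
- $\mathit{val}_x(i,\varphi_x(a|_i),z,\varphi_z(a|_i))$, for all $z$;
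- $\mathit{adj}_x(i,\varphi_x(a|_i),(j,a_j))$, for all $j>i$.

Hence $\mathit{done}_x\in M$ for every $x$, and $\mathit{found}\in M$.

2. Assume that $\mathit{full}\notin M$. Three properties are established in turn.

**Property $P_1$:** $|L(i,z)|\le m$ for all $i$ and $z$.

Indeed, some vertex $u$ has no color. By $r_1$, each of the $m$ planes of the slot $(i,z,u)$ shows at most one abscissa in $S$. By $r_6$ and $r_7$, every element of $L(i,z)$ is one of these abscissas.

**Property $P_2$:** $|\mathcal A_i|\le m$ for all $i$.

This is clear for $i=0$. If $|\mathcal A_{i-1}|\le m$, then $|\mathcal A_i|\le m^2$. So $\mathcal A_i$ contains fewer than $m^4$ pairs of distinct sequences, and each pair collides at no more than $k$ values of $z$. Since $q\ge km^4$, some $\varphi_z$ is injective on $\mathcal A_i$. It maps $\mathcal A_i$ into $L(i,z)$, and $P_1$ gives $|\mathcal A_i|\le m$.

By $P_2$, at most $k^2m^2<q$ values of $x$ cause a collision within one of the sets $\mathcal A_i$. Fix $x$ such that $\varphi_x$ is injective on each of them.

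**Property $P_3$:** For this $x$ and all $i$:

- (a) if $\mathit{step}_x(i,\alpha,b)\in M$, then some $a\in\mathcal A_{i-1}$ has name $\alpha$ and its extension $ab$ lies in $\mathcal A_i$;
- (b) if $\mathit{val}_x(i,\alpha,z,\beta)\in M$, then some $a\in\mathcal A_i$ has name $\alpha$ and $\varphi_z(a)=\beta$;
- (c) if $\mathit{adj}_x(i,\alpha,u)\in M$, then some $a\in\mathcal A_i$ has name $\alpha$ and $u$ is adjacent to all of $K(a)$.

For $i=0$, only the facts $r_8$ are involved. Let $i\ge1$ and $\mathit{step}_x(i,\alpha,b)\in M$. By $r_{10}$ and (c) for $i-1$, some $a\in\mathcal A_{i-1}$ has name $\alpha$, and $K(ab)$ is a clique. This $a$ is the only member of $\mathcal A_{i-1}$ with that name. Hence $r_9$ and (b) for $i-1$ give
$$\varphi_z(ab)=\varphi_z(a)+bz^i\in L(i,z)\qquad\text{for every } z.$$
This proves (a). Whenever $r_{11}$ or $r_{12}$ is applied with this step atom, its body atom of level $i-1$ refers to the same $a$, by uniqueness. The head therefore correctly describes $ab$, which proves (b) and (c).

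Finally, $\mathit{found}\in M$ implies $\mathit{done}_x\in M$, and (a) gives $\mathcal A_k\ne\emptyset$. □

**Theorem 3.** *The query pair $\mathcal P_d$ is outlier-free. Its program is acyclic, has one negative literal, and can be constructed in time $d^{O(1)}$.*

*Proof.* The syntactic claims follow from Figure 2, since $k$, $m$ and $q$ are polynomial in $d$. By Theorem 1, it remains to show that $f_d$ is monotone. Let $S\subseteq S'$ and $f_d(S)=1$. Every atom other than $\mathit{goal}$ that is derived from $S$ is also derived from $S'$, because $r_1$–$r_{14}$ form a positive program.

If $\mathit{clash}$ is derived from $S$, then $f_d(S')=1$ by $r_{15}$. Otherwise, $\mathit{found}$ is derived from $S$ and $\mathit{full}$ is not. By Lemma 2, the graph of $S$, and hence that of $S'$, has a $k$-clique.

If $\mathit{full}$ is not derived from $S'$, then $r_{16}$ applies. If it is, every vertex of the clique has a color. Either one of these colors lies outside $[k-1]$, or two of the $k$ vertices share a color. Then $r_4$ or $r_5$ derives $\mathit{clash}$. In all cases $f_d(S')=1$. □

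## 5 The Size of Positive Rewritings

In this section it is shown that $f_d$ has no small monotone circuit. The proof uses Razborov's approximation method [2, 22]. The difficulty is that the point atoms reveal a great deal about the clique and the coloring, and it must be shown that a monotone circuit cannot exploit this. From now on, $d$ is sufficiently large.

### 5.1 Tests and Terms

A *positive test* $S^+\subseteq X_d$ is generated as follows. Choose $a\in[m]^k$ uniformly, and include all edges within $K(a)$. For each slot $\sigma=(i,z,u)$, independently choose $\rho\in[m]$ and $h\in\mathbb F$ uniformly, and include the single atom $\mathit{point}(\sigma,\rho,\varphi_z(a|_i),h)$.

A *negative test* $S^-\subseteq X_d$ is generated as follows. Choose $c:V\to[k-1]$ uniformly, and include all atoms $\mathit{edge}(u,v)$ with $c(u)\ne c(v)$. For each plane $(\sigma,\rho)$, with $u$ the owner of $\sigma$, independently choose $s\in\mathbb F$ uniformly, and include the whole line
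$$\{\mathit{point}(\sigma,\rho,g,\,s+c(u)g)\mid g\in\mathbb F\}.$$

In a positive test, no vertex has a color and $a$ is admissible. In a negative test, each vertex $u$ has exactly the color $c(u)$, so $\mathit{full}$ is derived and $\mathit{clash}$ is not. From the empty set no color is derived, and no sequence of length $k$ is admissible. By Lemma 2, it always holds that
$$f_d(S^+)=1,\qquad f_d(S^-)=0,\qquad f_d(\emptyset)=0.\tag{2}$$

A *term* is a pair $(U,G)$, where $U\subseteq V$ and $G$ is a set of point atoms with at most one atom in each slot. Its *size* is $|U|+|G|$. Unions and inclusions of terms are taken componentwise.

- The term *fits* $S^+$ if $U\subseteq K(a)$ and $G\subseteq S^+$.
- The term *fits* $S^-$ if $c$ is injective on $U$ and $G\subseteq S^-$.

If a term fits a test, so does every term included in it.

A set $G$ of point atoms *agrees with* $a\in[m]^k$ if each of its atoms in a slot $(i,z,u)$ has abscissa $\varphi_z(a|_i)$. Put $R=\sqrt m$.

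**Definition 3 (Reduced family).** A family of terms is *reduced* if:

1. for all $G$ and $i$, it has at most $R^i$ terms $(U,G)$ with $|U|=i$, and
2. for all $U$, $j$ and $a\in[m]^k$, it has at most $(Rq)^j$ terms $(U,G)$ such that $|G|=j$ and $G$ agrees with $a$. □

Both conditions hold trivially when $i=0$ or $j=0$, respectively. The first controls terms made mostly of vertices, and the second controls the others.

**Lemma 3.** *For every reduced family and every $\ell\ge1$, the probability that one of its terms of size $\ell$ fits $S^+$ is at most $32^{-\ell}$.*

*Proof.* Let $p_{ij}$ be the probability that some term with $|U|=i$ and $|G|=j$ fits $S^+$. It is bounded in two ways.

By (1), there are at most $m^{15j}$ choices of $G$. Each comes with at most $R^i$ sets $U$, and each $U$ lies in $K(a)$ with probability at most $m^{-i}$. Hence
$$p_{ij}\le m^{15j-i/2}.\tag{3}$$

Alternatively, condition on $a$. At most $k^i$ sets $U$ of size $i$ lie in $K(a)$. Only sets $G$ that agree with $a$ can lie in $S^+$, and each $U$ comes with at most $(Rq)^j$ of these. Each of them lies in $S^+$ with probability $(mq)^{-j}$. Hence
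$$p_{ij}\le k^i m^{-j/2}=k^{\,i-125j}.\tag{4}$$

If $i\ge60j$, then (3) gives $p_{ij}\le m^{-i/4}\le k^{-(i+j)}$. If $i<60j$, then $2i+j\le125j$, and (4) gives $p_{ij}\le k^{-(i+j)}$ as well. The sum over $i+j=\ell$ is at most $(\ell+1)k^{-\ell}\le(2/k)^\ell\le32^{-\ell}$. □

A family that is not reduced can be simplified with almost no effect on negative tests.

**Lemma 4.** *Let $\mathcal F$ be a family of terms of size at most $2d$ that is not reduced. Then, there are a subfamily $\mathcal G\subseteq\mathcal F$ with at least two terms and a term $\tau$ included in all of them such that*
$$\Pr[\tau\text{ fits }S^-\text{ and no term of }\mathcal G\text{ fits }S^-]\le e^{-R/(8d)}.$$

*Proof.* (Condition 1 fails) There are more than $R^i$ terms $(U,G)$ with the same $G$ and with $|U|=i$, where $1\le i\le 2d$. Let $p=\lfloor R/(2d)\rfloor$. Since $i!\,(p-1)^i\le R^i$, the sunflower lemma gives sets $U_1,\dots,U_p$ among them with a core $U_0$. Take $\mathcal G=\{(U_1,G),\dots,(U_p,G)\}$ and $\tau=(U_0,G)$.

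Condition on any injective coloring of $U_0$. The events that $c$ is not injective on $U_1,\dots,U_p$ are then independent. Each has probability at most $\binom{2d}{2}/(k-1)\le1/2$. The required probability is therefore at most $2^{-p}\le e^{-R/(8d)}$.

(Condition 2 fails) For some $U$, $a$ and $1\le j\le2d$, there is a collection $\mathcal C$ of more than $(Rq)^j$ sets $G$ of size $j$ that agree with $a$ and satisfy $(U,G)\in\mathcal F$. Choose an inclusion-maximal set $G_0$ contained in more than $(Rq)^{j-|G_0|}$ members of $\mathcal C$. The empty set has this property and no set of size $j$ or more does, so $\ell=j-|G_0|\ge1$. Take
$$\tau=(U,G_0),\qquad\mathcal G=\{(U,G)\mid G_0\subseteq G\in\mathcal C\},\qquad\mathcal H=\{G\setminus G_0\mid G_0\subseteq G\in\mathcal C\}.$$
The family $\mathcal H$ has more than $(Rq)^\ell$ members, all of size $\ell$. By maximality, each set of size $e\geq1$ lies in at most $(Rq)^{\ell-e}$ of them. It suffices to bound the probability that $S^-$ contains no member of $\mathcal H$.

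Suppose first that each point atom agreeing with $a$ were selected independently with probability $1/q$. In Janson's inequality, $\mu=|\mathcal H|q^{-\ell}>R^\ell$. Grouping pairs by their intersection gives
$$\Delta\le|\mathcal H|\sum_{e=1}^{\ell}\binom{\ell}{e}(Rq)^{\ell-e}q^{-(2\ell-e)}
=\mu R^\ell\Big(\big(1+\tfrac1R\big)^\ell-1\Big)\le\mu^2\cdot\frac{4d}{R},$$
where the last step uses $\ell\le2d\le R$. So the probability that no member is selected would be at most $e^{-R/(8d)}$.

Now return to $S^-$ and condition on $c$. In each plane, the $q$ atoms agreeing with $a$ form a vertical line. The test $S^-$ contains exactly one of them, chosen uniformly and independently of the other planes.

Pass from independent selection to this distribution one plane at a time. Each member of $\mathcal H$ has at most one atom in the plane being changed. So, once all other planes are fixed, either some member is already contained, or one is contained exactly when the selection in this plane meets a certain set $Y$. The change replaces the probability $1-(1-1/q)^{|Y|}$ of meeting $Y$ by $|Y|/q$, which is no smaller. Hence the bound $e^{-R/(8d)}$ holds for $S^-$, whatever $c$ is. □

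The second case explains why each slot has many planes. A single plane would make the search in Section 4 trivial. With $m$ planes, however, a point agreeing with $a$ is $m$ times less likely to occur in $S^+$ than in $S^-$. This gap lets Lemmas 3 and 4 hold together.

### 5.2 The Lower Bound

**Theorem 4.** *Let $d$ be sufficiently large, and let $\Gamma$ be a monotone circuit over $X_d$ of size at most $2^d$. Then,*

1. *if $\Gamma$ rejects all negative tests, then $\Pr[\Gamma(S^+)=1]<2^{-d}$, and*
2. *if $\Gamma$ accepts all positive tests, then $\Pr[\Gamma(S^-)=0]<2^{-d}$.*

*Proof.* A reduced family of terms of size at most $d$ is assigned to each node of $\Gamma$. The input $\mathit{edge}(u,v)$ receives the single term $(\{u,v\},\emptyset)$, and a point atom $y$ receives $(\emptyset,\{y\})$. The constant 1 receives the empty term $(\emptyset,\emptyset)$, and the constant 0 receives the empty family. At these nodes, the value on a test is 1 exactly when some term fits the test.

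At a gate, perform the following steps:

1. For an OR gate, take the union of the two incoming families. For an AND gate, take all unions of one term from each family, discarding those with two atoms in one slot.
2. While the family is not reduced, apply Lemma 4 and replace $\mathcal G$ by $\tau$.
3. Delete all terms of size greater than $d$.

Step 1 yields terms of size at most $2d$, and by (1) there are at most $m^{30d}$ such terms. Each replacement reduces the number of terms, so Step 2 ends after at most $m^{30d}$ replacements. All the families are fixed independently of the tests.

**Property $P^+$:** With probability at least $1-16^{-d}$, every node with value 1 on $S^+$ has a term that fits $S^+$.

Proceed through the gates in order. Step 1 preserves the property, since the union of two terms fitting $S^+$ has at most one atom per slot and fits $S^+$. Step 2 preserves it, since $\tau$ is included in the terms it replaces. Step 3 can destroy it only if a deleted term fits $S^+$. By Lemma 3, this has probability at most $\sum_{\ell>d}32^{-\ell}<32^{-d}$. There are at most $2^d$ gates.

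**Property $P^-$:** With probability at least $1-\eta$, where $\eta=2^dm^{30d}e^{-R/(8d)}$, every node with a term that fits $S^-$ has value 1 on $S^-$.

Step 1 preserves the property, since a union fits $S^-$ only if both its constituents do. Step 3 only removes terms. By Lemma 4, a replacement in Step 2 creates a fitting term where there was none with probability at most $e^{-R/(8d)}$. There are at most $2^dm^{30d}$ replacements.

Since $R\ge d^{250}$, while $\log m$ and $\log q$ are $O(\log d)$, for large $d$ it holds that
$$\eta<\tfrac12q^{-d}<2^{-d}.$$
Let $\mathcal F$ be the family at the output.

For Point 1, consider any term $(U,G)$ of size at most $d$. The coloring is injective on $U$ with probability at least $1/2$. Given the coloring, $G\subseteq S^-$ has probability $q^{-|G|}$. So the term fits $S^-$ with probability greater than $\eta$. If $\Gamma$ rejects all negative tests, $P^-$ therefore forces $\mathcal F=\emptyset$. By $P^+$, the circuit accepts $S^+$ with probability at most $16^{-d}$.

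For Point 2, $P^+$ shows that some term of $\mathcal F$ fits $S^+$ with probability at least $1-16^{-d}$. By Lemma 3, the non-empty terms account for at most $\sum_{\ell\ge1}32^{-\ell}=1/31$. So $\mathcal F$ contains the empty term, which fits every negative test. By $P^-$, the circuit rejects $S^-$ with probability at most $\eta$. □

By (2), a circuit computing $f_d$ accepts all positive tests and rejects all negative ones. Theorem 4 and Lemma 1, with $Z=\emptyset$, thus give the following.

**Corollary 1.** *For sufficiently large $d$, every monotone circuit computing $f_d$ has size greater than $2^d$, and every positive program defining $f_d$ has size greater than $2^{d/3}$.*

## 6 Programs with Several Negations

The separation between zero negations and one is now extended to higher counts. Lemma 1 makes it possible to treat unstratified programs as well.

**Theorem 5.** *Let $d$ be sufficiently large and let $1\le t\le d$. Then, there is an outlier-free query pair $\mathcal P_{d,t}$ over $2^{t-1}|X_d|$ atoms such that:*

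1. *its program is acyclic, has $t$ negative literals, and can be constructed in time $(2^td)^{O(1)}$, and*
2. *every program with fewer than $t$ negated atoms that defines its function, under brave or under cautious semantics, has size greater than $2^{d/3}$.*

*Proof.* (Upper bound) Let $r=2^{t-1}$. Take $r$ disjoint copies of $X_d$ and of rules $r_1$–$r_{14}$. Apply Fischer's inverter to $\mathit{full}^1,\dots,\mathit{full}^r$ and translate it into rules, calling its outputs $\mathit{open}^1,\dots,\mathit{open}^r$. This uses $\lceil\log(r+1)\rceil=t$ negative literals. For each $j\in[r]$, add the rules
$$\mathit{goal}\leftarrow \mathit{clash}^j.\qquad\qquad \mathit{goal}\leftarrow \mathit{found}^j,\ \mathit{open}^j.$$
The function of the resulting pair is
$$f(S_1,\dots,S_r)=f_d(S_1)\vee\dots\vee f_d(S_r).$$
It is monotone, so the pair is outlier-free by Theorem 1.

(Lower bound) Suppose that $Q$ defines $f$, has size at most $2^{d/3}$, and has a set $Z$ of fewer than $t$ negated atoms. Then $Z$ has at most $r\le2^d$ subsets, and the circuits of Lemma 1 have size at most $2^d$. Under each semantics, $r+1$ distinct subsets of $Z$ will be exhibited, which is a contradiction.

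Negative tests $S_1^-,\dots,S_r^-$ are chosen one at a time. Write
$$T_j=(S_1^-,\dots,S_j^-,\emptyset,\dots,\emptyset),$$
and let $T_{j-1}[S]$ be $T_{j-1}$ with $S$ placed in block $j$. By (2), $f$ is 0 on $T_0$ and on every $T_{j-1}[S^-]$, and it is 1 on every $T_{j-1}[S^+]$. Fixing all blocks except the $j$-th turns a circuit of Lemma 1 into one to which Theorem 4 applies.

*Brave semantics.* For $I\subseteq Z$, define monotone functions $A_I$ and $B_I$ by
$$A_I(T)=1\iff I\cup\{\mathit{goal}\}\subseteq M_I(T),\qquad B_I(T)=1\iff(Z\setminus I)\cap M_I(T)\ne\emptyset.$$
By Lemma 1, $f(T)=1$ iff $A_I(T)=1$ and $B_I(T)=0$ for some $I$. Distinct sets $I_1,\dots,I_r$ are constructed such that $B_{I_j}(T_j)=1$.

At stage $j$, averaging gives a set $I_j$ such that $A_{I_j}=1$ and $B_{I_j}=0$ on $T_{j-1}[S^+]$ with probability at least $2^{-d}$. It differs from each earlier set $I_i$, since $B_{I_i}=1$ on all these inputs by monotonicity. By Point 1 of Theorem 4, there is a negative test $S_j^-$ with $A_{I_j}(T_{j-1}[S_j^-])=1$. Since $f(T_j)=0$, it follows that $B_{I_j}(T_j)=1$, as required.

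The function $B_Z$ is identically 0. Hence $Z,I_1,\dots,I_r$ are all distinct.

*Cautious semantics.* This time, define
$$A_I(T)=1\iff I\subseteq M_I(T),\qquad B_I(T)=1\iff\big((Z\setminus I)\cup\{\mathit{goal}\}\big)\cap M_I(T)\ne\emptyset.$$
Now $f(T)=0$ iff $A_I(T)=1$ and $B_I(T)=0$ for some $I$. Distinct sets $I_0,\dots,I_r$ are constructed such that $A_{I_j}(T_j)=1$, starting from $I_0=\emptyset$.

At stage $j\ge1$, averaging gives a set $I_j$ such that $A_{I_j}=1$ and $B_{I_j}=0$ on $T_{j-1}[S^-]$ with probability at least $2^{-d}$. Let $S_j^-$ be one such test, so that $A_{I_j}(T_j)=1$. By Point 2 of Theorem 4, there is a positive test $S^+$ with $B_{I_j}(T_{j-1}[S^+])=0$. Since $f=1$ on this input, $A_{I_j}=0$ on it. Each earlier set $I_i$ has $A_{I_i}=1$ there by monotonicity, so $I_j$ is new. □

In terms of the number of inputs, the result takes the following form, which yields the last three rows of Figure 1.

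**Corollary 2.** *There is a constant $\delta>0$ such that, for all sufficiently large $n$ and all integers $t$ with $1\le t\le\log n-\frac2\delta\log\log n$, some monotone function of $n$ variables has the following properties:*

1. *it is the function of an outlier-free acyclic query pair of size $n^{O(1)}$ with $t$ negative literals, and it has a circuit of size $n^{O(1)}$ with $t$ NOT gates;*
2. *every circuit for it with fewer than $t$ NOT gates, and every program defining it with fewer than $t$ negated atoms, has size $2^{\Omega((n/2^t)^\delta)}$.*

*The lower bound is $n^{\Omega(\log n)}$ throughout the range, and $2^{n^{\Omega(1)}}$ if $t\le(1-\varepsilon)\log n$ for a fixed $\varepsilon>0$.*

*Proof.* By (1), $|X_d|\le(4d^2+1)^{3750}\le d^{7501}$ for large $d$. Let $\delta=1/7501$ and $d=\lfloor(n/2^t)^\delta\rfloor$. Then $d\ge\lfloor\log^2n\rfloor\ge t$ and $2^{t-1}|X_d|\le n$. Apply Theorem 5 and add unused observations to reach $n$ variables. The acyclic program translates into a circuit with one NOT gate per negative literal. The lower bound for circuits follows from the translation in Section 2.2. □

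## 7 Related Work

The work related to this paper falls into two groups: work on outliers and monotonicity in logic, and work from which the proof techniques are taken.

### 7.1 Outliers and monotonicity in logic

Logical outliers were introduced for default theories in [6] and carried over to logic programs in [8]. Tractable cases are studied in [7]. These papers concern the complexity of finding outliers, while the present one concerns the programs that have none. Once least models are known to exist, the proof of Theorem 2 is the classical argument for Horn definability, which goes back to McKinsey [21].

Afrati, Cosmadakis and Yannakakis [1] used monotone circuit lower bounds to show that positive Datalog misses some monotone polynomial-time queries. Ketsman and Koch [19] showed that it misses some monotone queries of semi-positive Datalog, and they gave best-effort methods for reducing the negation in a program. Theorem 5 gives a quantitative limit for the propositional version of that task.

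### 7.2 Sources of the techniques

Cliques, colorings and the approximation scheme are due to Razborov [22] and Alon and Boppana [2]. The treatment of gates follows the usual pattern, as presented in [10]. The use of Janson's inequality to simplify approximators is due to Rossman [25], and the choice of a maximal set $G_0$ is standard in work on robust sunflowers [3].

The point and line device is the one behind Shamir's secret sharing [26]: one point says nothing about a slope, while two determine it. Choosing one of $m$ planes resembles the index gadget of lifting theorems [13]. Recovering a sequence from short lists of fingerprints is an instance of list recovery [15], and repeatedly combining and pruning candidates is a familiar decoding method [24].

Disjoint copies along a chain of inputs were used against circuits with few negations by Jukna [17]. A version for the disjunction of copies appears in Sheshadri [27]; see also Kardeş [18] for the single-output bound. The lower-bound argument of Section 6 adapts this idea to stable models. It gives an exact count here because each copy needs only one negation.

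The new ingredients are the program of Section 4, whose two positive procedures exchange control without losing a conclusion, and the proof that the observations making this possible do not help a monotone circuit.

## 8 Conclusion

Positive programs have no outliers, and this paper has examined how far the converse holds. For propositional stratified programs with all atoms observed, it holds at no cost in size. With unobserved atoms, one negative literal that causes no outlier can save exponential size. The same is true of each further one, up to $(1-\varepsilon)\log n$. Thus the outliers of a program give no useful upper bound on the negation that a concise version of it needs.

Some questions remain open. The constant $\delta$ in Corollary 2 is very small, and no attempt was made to optimize it. It would be interesting to know whether one negation can save size $2^{\Omega(n)}$. The last $O(\log\log n)$ negation counts below Fischer's bound are not covered, and by [18] the separation cannot extend to within a constant of that bound. Finally, the construction uses polynomially many unobserved atoms, whereas Theorem 2 allows none. How the cost of a positive rewriting grows with their number is left for future work.
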